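# Posterior Sampling for Borel MDPs: Optimal Adaptive Control without Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Markov decision process on general state and action spaces whose transition kernel is drawn from an arbitrary prior. At every stage the controller draws a kernel from the posterior and applies an action that is optimal for the draw. Under a mixing condition, we prove that this rule attains the optimal average cost of the true kernel almost surely. No identifiability condition, parametrization, dominating measure, compactness of the model class, or exploration policy is needed. The result holds for weak Feller kernels, and also for kernels that are only measurable in the state and setwise continuous in the action. With finitely many actions it therefore needs no continuity at all. For weak Feller kernels we replace mixing by a weaker topological condition, and for discounted costs we remove it. We also obtain a rate, uniform over priors, on every equicontinuous and uniformly mixing class over compact spaces. On Lipschitz classes the worst-case Bayesian regret is $T\exp(-\Theta(\sqrt{\log T}))$, and one fixed prior attains this order.

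## 1. Introduction

A controller that does not know its transition kernel observes only the consequences of the actions it takes. A wrong model can therefore recommend actions that never expose it, as Borkar and Varaiya [5] showed for maximum likelihood control. The classical remedies are to assume this difficulty away through an identifiability condition, to force exploration, or to bias the estimate towards models of low cost [4, 14].

Posterior sampling, or Thompson sampling [20, 23], leaves exploration to the randomness of the posterior. Its plain form draws a new model at every stage. This form was analyzed under the average cost criterion by Kim [13] for finitely many parameters and by Banjević and Kim [3] for a continuous parameter. Adelman, Keceli and Olivares Nadal [1] treated discounted costs on Borel spaces with finitely many parameters. These works use transition densities, and they assume that the observations separate the models whichever actions are used. The convergence theorem of Ortega and Braun [17] for the same rule assumes a consistency condition between models and their policies.

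A second line of work avoids identifiability by keeping each draw for an episode. It covers finite models [9, 18, 19, 24], parametric models with countably many states [2], Gaussian process priors over a finite horizon [7], and countable classes of general environments [15]. For bandits, see also [12].

Mrani-Zentar and Yüksel [16] considered Bayesian adaptive control of Borel MDPs with neither a parametrization nor densities. They assume a uniformly mixing class of weak Feller kernels that is compact in the uniform bounded Lipschitz metric. They also assume a known exploration policy that is recurrent and charges every open set under every kernel. Alternating exploration with exploitation, they obtain near optimal policies, without a rate. Their scheme for simultaneous exploration and exploitation is analyzed for finitely many kernels.

We show that, on a Polish state space, exact optimality needs only their weak Feller and mixing assumptions, and that plain posterior sampling achieves it. We also relax each of these two assumptions. The kernel need not be identified. Instead, the models that survive in the posterior come to agree on the part of the space that the controller keeps visiting, and this part contains optimal actions for each of them. We prove that they must then agree on which of its actions are optimal.

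Like Doob's consistency theorem [6], our results hold for every prior and for almost every kernel under that prior.

### 1.1. Notation

(i) The state space $\mathbb X$ is Polish and the action space $\mathbb U$ is compact metric. We give $\mathbb Z=\mathbb X\times\mathbb U$ the sum metric and write $z=(x,u)$. In each space we fix a countable base that contains the empty set and the whole space and is closed under finite unions. Its members are called *basic*.

(ii) We write $\operatorname{osc}v=\sup v-\inf v$, $\ \mu(f)=\int f\,d\mu$, and $\operatorname{Av}_Ta_t=\frac1T\sum_{t<T}a_t$. The state marginal of $\mu\in\mathcal P(\mathbb Z)$ is $\mu_{\mathbb X}$. For a kernel $m$ we put $mv(z)=\int v(y)\,m(dy|z)$.

(iii) Total variation distance takes values in $[0,2]$. The bounded Lipschitz metric is $\rho(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|:\|f\|_\infty+\operatorname{Lip}f\le1\}$.

(iv) *The strong law* means the following martingale fact. Let $\xi_t$ be uniformly bounded and $\mathcal G_{t+1}$-measurable, and let $a_t\in\{0,1\}$ be $\mathcal G_t$-measurable. Then
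$$\frac{\sum_{t<T}a_t(\xi_t-E[\xi_t|\mathcal G_t])}{\sum_{t<T}a_t}\to0\quad\text{a.s. on }\Big\{\sum_ta_t=\infty\Big\}.$$

### 1.2. Problem Definition

Let $\mathbb M$ be a standard Borel space of kernels, with $m(A|z)$ Borel in $(m,z)$. The true kernel $M$ has an arbitrary prior $\Theta\in\mathcal P(\mathbb M)$. The process starts at a given $x_0$. With $Z_t=(X_t,U_t)$, the next state has conditional law $M(\cdot|Z_t)$. The cost $c:\mathbb Z\to[0,1]$ is Borel and known. Admissible policies may be randomized and history dependent.

We use either of the two standard conditions for measurable selection [11].

**Assumption 1.1.** The cost is continuous, and each $m\in\mathbb M$ is weak Feller: $mv\in C_b(\mathbb Z)$ for $v\in C_b(\mathbb X)$.

**Assumption 1.2.** For every $x$, $m$ and Borel set $A$, the maps $u\mapsto c(x,u)$ and $u\mapsto m(A|x,u)$ are continuous.

Assumption 1.2 is automatic when $\mathbb U$ is finite. It does not involve the topology of $\mathbb X$, so it covers all standard Borel state spaces. The next condition is the mixing assumption of [16], with a constant that may depend on the kernel.

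**Assumption 1.3.** There is a Borel map $m\mapsto\beta_m\in[0,1)$ such that $\|m(\cdot|z)-m(\cdot|z')\|_{TV}\le2\beta_m$ for all $z,z'$.

For $\alpha\in(0,1]$ consider the optimality equation
$$j_m+h_m(x)=\min_uQ_m(x,u),\qquad Q_m=c+\alpha\,mh_m,\tag{1.1}$$
where $h_m$ is bounded and $j_m=0$ if $\alpha<1$. For $\alpha=1$, the constant $j_m$ is the least average cost attainable by a controller that knows $m$. For $\alpha<1$, the function $h_m$ is the discounted value.

The Bellman operator is a contraction in the supremum norm when $\alpha<1$. It is a $\beta_m$-contraction in $\operatorname{osc}$ when $\alpha=1$ and Assumption 1.3 holds. In these cases, under Assumption 1.1 or 1.2, value iteration gives a solution that is Borel in $(m,x)$. Under Assumption 1.1 it is continuous in $x$.

Fix any jointly Borel minimizer $\gamma_m(x)$ in (1.1), and define the loss of an action by
$$\Delta_m(x,u)=Q_m(x,u)-j_m-h_m(x)\ge0 .$$

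**Posterior sampling.** Let $\mathcal F_t$ be generated by the states up to time $t$ and by the earlier actions and draws. Put $\Theta_t=P(M\in\cdot\,|\mathcal F_t)$. At time $t$ the controller uses fresh randomness to choose
$$M_t\sim\Theta_t,\qquad U_t=\gamma_{M_t}(X_t).$$
The posteriors are regular conditional distributions, constructed recursively, so no likelihood function is required. We write $\mathcal F_\infty=\bigvee_t\mathcal F_t$ and $\Theta_\infty=P(M\in\cdot\,|\mathcal F_\infty)$.

### 1.3. Contributions

- **Exact Optimality under Every Prior.** Let $\alpha=1$, and suppose that Assumption 1.3 and one of Assumptions 1.1 and 1.2 hold. Theorems 3.2 and 3.3 show that
$$\frac1T\sum_{t<T}c(X_t,U_t)\to j_M\quad\text{almost surely.}$$
By bounded convergence, the expected average cost is also optimal for $\Theta$-almost every kernel, and in particular at every atom of $\Theta$.

- **Learning without Mixing.** For weak Feller kernels, Theorem 3.1 shows that the posterior recovers the kernel on the limit set of the trajectory, under any policy. Theorem 3.2 replaces mixing by Assumption 2.1. For discounted costs it shows, with no ergodicity assumption, that the conditional expected loss at each stage tends to zero on compact sets.

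- **Rates.** Theorem 4.1 bounds the Bayesian regret, uniformly over priors, in terms of a quantization of $\mathbb Z$. For Lipschitz classes, Corollary 4.2 and Theorem 4.3 determine the worst-case rate up to the constant in the exponent.

Section 3.4 gives examples that delimit the hypotheses.

## 2. Kernel Regularity Results: Ergodicity, Rigidity and Approximation

This section contains the facts about fixed kernels on which the learning results rest.

### 2.1. An ergodicity condition

Call $\mu\in\mathcal P(\mathbb Z)$ *invariant* for $m$ if $\mu_{\mathbb X}=\int m(\cdot|z)\,\mu(dz)$. For such $\mu$, equation (1.1) with $\alpha=1$ gives
$$\mu(c)=j_m+\mu(\Delta_m).\tag{2.1}$$
An invariant measure is *optimal* if $\mu(c)=j_m$.

**Assumption 2.1.** Every $m\in\mathbb M$ satisfies the following.

(a) Equation (1.1) with $\alpha=1$ has a solution with $h_m\in C_b(\mathbb X)$, chosen to be Borel in $(m,x)$.

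(b) For every initial state, admissible policy and $\epsilon>0$, there is a compact $K$ with $\limsup_T\operatorname{Av}_T1\{X_t\notin K\}\le\epsilon$ almost surely.

(c) The state marginals of any two optimal invariant measures have intersecting supports.

Part (b) is automatic for compact $\mathbb X$. Part (c) holds whenever the optimal invariant measure is unique. The assumption allows mutually singular transition laws.

**Proposition 2.2.** *Assumptions 1.1 and 1.3 imply Assumption 2.1.*

**Proof.** Part (a) was noted after (1.1). Two invariant state marginals are mixtures of the laws $m(\cdot|z)$. Their total variation distance is thus at most $2\beta_m<2$, which gives (c).

For (b), fix $\eta>0$, a point $z_0$, and a compact $K_0$ with $m(K_0^c|z_0)\le\eta$. Given a compact $K_i$, the family $\{m(\cdot|z):z\in K_i\times\mathbb U\}$ is weakly compact, hence tight. Together with Assumption 1.3, this gives a compact $K_{i+1}\supset K_i$ such that
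$$m(K_{i+1}^c|x,u)\le\eta+\beta_m1\{x\notin K_i\}.$$
By the strong law, the upper frequencies $f_i$ of visits to $K_i^c$ satisfy $f_{i+1}\le\eta+\beta_mf_i$. Hence $f_n\le\beta_m^n+\eta/(1-\beta_m)$. ⋄

### 2.2. Kernels that agree on a closed set

For a closed $S\subset\mathbb Z$, let $S_{\mathbb X}$ be its projection on $\mathbb X$. It is closed because $\mathbb U$ is compact. The following lemma is a uniqueness statement for (1.1) restricted to $S$. For finite models, the link between uniqueness and optimal recurrent classes goes back to [22].

**Lemma 2.3.** *Suppose Assumption 1.1 holds, and also Assumption 2.1 if $\alpha=1$. Let $m,m'\in\mathbb M$, and let $S$ be a closed set such that*

*(i) $m(\cdot|z)=m'(\cdot|z)$ and $m(S_{\mathbb X}|z)=1$ for all $z\in S$;*

*(ii) for each $x\in S_{\mathbb X}$ there are $(x,u),(x,u')\in S$ with $\Delta_m(x,u)=\Delta_{m'}(x,u')=0$.*

*Then $\Delta_m=\Delta_{m'}$ on $S$.*

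**Proof.** Assume $S\ne\emptyset$, and put $D=h_m-h_{m'}$ and $\delta=j_m-j_{m'}$. On $S$,
$$\Delta_m-\Delta_{m'}=\alpha\,mD-D-\delta.\tag{2.2}$$
For the actions in (ii) this gives
$$\alpha\,mD(x,u)\le D(x)+\delta\le\alpha\,mD(x,u').\tag{2.3}$$
Take suprema and infima over $S_{\mathbb X}$. If $\alpha<1$, then $\delta=0$ and we obtain $D=0$ on $S_{\mathbb X}$, which proves the claim. If $\alpha=1$, we obtain $\delta=0$. It remains to show in this case that $D$ is constant on $S_{\mathbb X}$.

Suppose that $D(x_1)>a>b>D(x_2)$ for some $x_1,x_2\in S_{\mathbb X}$. The closed set $S'=S\cap\{\Delta_{m'}=0\}$ has nonempty compact sections over $S_{\mathbb X}$, so it has a Borel selector. Run this selector from $x_1$ under $m$. The process stays in $S'$, and $D(X_t)$ is a submartingale by (2.3).

The expected empirical measures of $Z_t$ are tight by Assumption 2.1(b). A limit point $\mu$ is invariant by the weak Feller property. It is carried by $S'$ and satisfies $\mu_{\mathbb X}(D)>a$.

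Let $(X,U)\sim\mu$ and $Y\sim m(\cdot|X,U)$. The variables $D(X)$ and $D(Y)$ have the same law, and $E[D(Y)|X,U]\ge D(X)$. Equality must therefore hold, and
$$E(D(Y)-D(X))^2=ED(Y)^2-ED(X)^2=0.$$
Consequently $\mu^+=\mu(\cdot\,|D\ge a)$ is invariant too. It is carried by $S'$, where $m=m'$. Applying (2.1) to $m'$ gives $\mu^+(c)=j_{m'}=j_m$, so $\mu^+$ is optimal for $m$.

The same argument, started from $x_2$ with the set $S\cap\{\Delta_m=0\}$, gives an optimal invariant measure carried by $\{D\le b\}$. The closed sets $\{D\ge a\}$ and $\{D\le b\}$ are disjoint, contradicting Assumption 2.1(c). ⋄

### 2.3. Approximation without continuity in the state

We will approximate measurable functions along the trajectory by members of a fixed countable family. This device is familiar from universal learning [10]. Here the measure that controls the error depends on the unknown kernel.

Consider finite sums $\sum_i\varphi_i(x)\psi_i(u)$. Each $\varphi_i$ has the form $\min\{1,k\,d(x,O^c)\}$ with $O$ basic and $k\in\mathbb N$. Each $\psi_i$ belongs to a fixed countable dense subset of $C(\mathbb U)$ containing $1$. Truncating these sums to $[0,1]$ gives a countable family $\mathbf G\subset C_b(\mathbb Z)$.

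The sums are dense in $L^1(\nu;C(\mathbb U))$ for every finite measure $\nu$ on $\mathbb X$. Thus, if $f:\mathbb Z\to[0,1]$ is Borel and continuous in $u$, there are $g_k\in\mathbf G$ with
$$\max_u|f(x,u)-g_k(x,u)|\to0\quad\text{for }\nu\text{-a.e. }x.\tag{2.4}$$
In particular, $\mathbf G$ separates finite measures on $\mathbb Z$. For a fixed action $u_0$, the family $\mathbf G_0=\{g(\cdot,u_0):g\in\mathbf G\}$ has the corresponding properties on $\mathbb X$.

Under Assumptions 1.2 and 1.3, put $G_mv(x)=\max_umv(x,u)$ for bounded Borel $v$. We have $\inf v\le G_mv\le\sup v$ and $\operatorname{osc}G_mv\le\beta_m\operatorname{osc}v$. Hence there is a constant $\kappa_m(v)$ with
$$\|G_m^nv-\kappa_m(v)\|_\infty\le\beta_m^n\operatorname{osc}v .\tag{2.5}$$
The functional $\kappa_m$ is monotone and subadditive. If $v_m(x)$ is jointly Borel, then $\kappa_m(v_m)$ is Borel in $m$.

**Lemma 2.4.** *Suppose Assumptions 1.2 and 1.3 hold.*

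*(i) For each $m$ there is $\nu_m\in\mathcal P(\mathbb X)$ such that $\kappa_m(v_k)\to0$ whenever $0\le v_k\le1$ and $v_k\to0$ $\nu_m$-a.e.*

*(ii) Let $f_m(x,u)\in[0,1]$ be jointly Borel and continuous in $u$, and let $\epsilon>0$. There is a Borel map $m\mapsto g_m\in\mathbf G$ such that $e_m(x)=\max_u|f_m(x,u)-g_m(x,u)|$ satisfies $\kappa_m(e_m)\le\epsilon$ for every $m$.*

**Proof.** (i) Take $\lambda\in\mathcal P(\mathbb U)$ with full support. Put $P(x,\cdot)=\int m(\cdot|x,u)\lambda(du)$ and $\nu_m=\sum_{n\ge1}2^{-n}P^n(x_0,\cdot)$.

For bounded $w\ge0$, we claim that $P^nw(x)=0$ implies $G_m^nw(x)=0$. Assume this for $n$, and let $P^{n+1}w(x)=0$. Then $G_m^nw$ vanishes $P(x,\cdot)$-a.e. So $m(G_m^nw)(x,u)=0$ for $\lambda$-a.e. $u$, and by continuity for all $u$. This proves the claim by induction.

Let $w_k=\sup_{l\ge k}v_l$. These functions decrease to some $w$ that vanishes $\nu_m$-a.e. By Dini's theorem on $\mathbb U$, the operator $G_m$ preserves bounded decreasing limits. Thus $G_m^nw_k(x_0)\downarrow G_m^nw(x_0)=0$. By (2.5), $\limsup_k\kappa_m(v_k)\le\beta_m^n$ for every $n\ge1$.

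(ii) By (i) and (2.4), a suitable $g$ exists for each $m$. Choose the first one in an enumeration of $\mathbf G$. ⋄

## 3. Bayesian Learning: Closed-Loop Identification and Adaptive Control

We use three properties of the posterior. The first two underlie Doob's argument [6]. The third is the usual posterior sampling identity [18].

- **(P1)** For each Borel $\mathbb B\subset\mathbb M$, we have $\Theta_t(\mathbb B)\to\Theta_\infty(\mathbb B)$ almost surely. By the strong law, $\operatorname{Av}_T1_{\mathbb B}(M_t)$ has the same limit.
- **(P2)** A $\mathcal B(\mathbb M)\otimes\mathcal F_\infty$-measurable statement about a kernel and the history holds almost surely for $M$ if and only if, almost surely, it holds for $\Theta_\infty$-a.e. $m$.
- **(P3)** Given $\mathcal F_t$, the kernels $M$ and $M_t$ are independent and have the same law.

### 3.1. Closed-loop identification

Let $S$ be the closed set of limit points of the sequence $(Z_t)$. Since $\mathbb U$ is compact, $S_{\mathbb X}$ is the set of limit points of $(X_t)$.

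**Theorem 3.1.** *Suppose Assumption 1.1 holds, and let the controller use any admissible policy. Almost surely, $M(S_{\mathbb X}|z)=1$ for all $z\in S$, and $\Theta_\infty$-almost every $m$ satisfies*
$$m(\cdot|z)=M(\cdot|z)\quad\text{for all }z\in S.$$

**Proof.** Let $V\subset\mathbb Z$ be basic. Let $v$ be a member of $\mathbf G_0$ or the indicator of a basic subset of $\mathbb X$. By the strong law, the following holds almost surely for $m=M$ and all such $V,v$: if $V$ is visited infinitely often, then
$$\frac{\sum_{t<T}1_V(Z_t)\big(v(X_{t+1})-mv(Z_t)\big)}{\sum_{t<T}1_V(Z_t)}\to0.\tag{3.1}$$
By (P2), the same holds for $\Theta_\infty$-a.e. $m$. Subtract the two statements and let $V$ shrink to a point $z\in S$. Continuity gives $mv(z)=Mv(z)$ for all $v\in\mathbf G_0$, so the kernels agree at $z$.

Now let $z\in S$, let $y$ lie in the support of $M(\cdot|z)$, and let $O$ be a basic neighbourhood of $y$. The function $M(O|\cdot)$ is lower semicontinuous, so it is bounded away from zero near $z$. By (3.1), $O$ is visited infinitely often. Hence $y\in S_{\mathbb X}$. ⋄

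If every nonempty open set is visited infinitely often, then $S=\mathbb Z$ and the whole kernel is identified. This gives the almost sure identification of [16, Section 3.1] without equicontinuity or compactness of $\mathbb M$. Under posterior sampling, $S$ can be much smaller.

### 3.2. Adaptive control for weak Feller kernels

The conditional expected loss at stage $t$ is
$$\ell_t=E[\Delta_M(Z_t)\,|\,\mathcal F_t,M]=\int\Delta_M(X_t,\gamma_m(X_t))\,\Theta_t(dm).$$

**Theorem 3.2.** *Suppose Assumption 1.1 holds, and also Assumption 2.1 if $\alpha=1$. For every prior, posterior sampling has the following properties almost surely.*

*(i) For every compact $K\subset\mathbb X$, we have $\ell_t\,1\{X_t\in K\}\to0$.*

*(ii) If $\alpha=1$, then $\operatorname{Av}_Tc(Z_t)\to j_M$.*

For compact $\mathbb X$ and $\alpha<1$, part (i) gives $E[\Delta_M(Z_t)|M]\to0$ almost surely. This is asymptotic discount optimality [21], under weak continuity alone.

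**Proof.** All almost sure statements below concern countably many basic sets and rational constants, so they hold simultaneously. Write $\pi_t(V)=\Theta_t\{m:(X_t,\gamma_m(X_t))\in V\}$.

**Step 1:** [*Each surviving model has optimal actions in $S$.*] For basic $O\subset\mathbb X$, basic $W\subset\mathbb U$ and rational $\eta>0$, put
$$\mathbb B(O,W,\eta)=\{m:\Delta_m\ge\eta\text{ on }O\times(\mathbb U\setminus W)\}.$$
This set is Borel, since the inequality can be checked on a countable dense set. We have
$$\pi_t(O\times W)\ge\Theta_t(\mathbb B(O,W,\eta))\,1_O(X_t).$$
Suppose that $\Theta_\infty(\mathbb B(O,W,\eta))>0$ and that $O$ is visited infinitely often. Then $O\times W$ is visited infinitely often, by (P1) and the strong law.

Call $m$ *typical* if it satisfies all the statements (3.1) and belongs to no $\Theta_\infty$-null set of the form $\mathbb B(O,W,\eta)$. Then $\Theta_\infty$-a.e. $m$ is typical, and $M$ is typical by (P2).

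Let $m$ be typical, let $x\in S_{\mathbb X}$, and put $A=\{u:\Delta_m(x,u)=0\}$. Choose a basic $W_k\supset A$ inside the $1/k$-neighbourhood of $A$. By continuity and the compactness of $\mathbb U\setminus W_k$, we have $m\in\mathbb B(O_k,W_k,\eta_k)$ for some $\eta_k$ and some basic $O_k\ni x$ of diameter less than $1/k$. Each $O_k\times W_k$ is therefore visited infinitely often. It follows that $(x,u)\in S$ for some $u\in A$.

**Step 2:** [*The surviving models agree on losses.*] By Step 1 and Theorem 3.1, Lemma 2.3 applies to $M$ and any typical $m$. Thus
$$\Delta_m=\Delta_M\quad\text{on }S.\tag{3.2}$$

**Step 3:** [*The loss vanishes.*] For (i), it suffices to show that $\ell_{t_k}\to0$ whenever $t_k\to\infty$ and $X_{t_k}$ converges to some $x$. Fix a rational $\epsilon>0$, and consider the compact set
$$C=\{(x,u):u\in\mathbb U,\ \Delta_M(x,u)\ge\epsilon\}.$$
Choose a basic $V_n\supset C\cap S$ inside the $1/n$-neighbourhood of $C\cap S$. Put $\mathbb B_n=\{m:\Delta_m\ge\epsilon/2\text{ on }V_n\}$. By (3.2), every typical $m$ belongs to $\mathbb B_n$ for all large $n$, so $\Theta_\infty(\mathbb B_n)\to1$. A draw from $\mathbb B_n$ never produces a point of $V_n$. Hence
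$$\limsup_t\pi_t(V_n)\le1-\Theta_\infty(\mathbb B_n).$$

The compact set $C\setminus V_n$ is disjoint from $S$. It is therefore contained in a basic set $V_n'$ that is visited only finitely often. By the conditional Borel–Cantelli lemma, $\pi_t(V_n')\to0$.

For large $k$, compactness of $\mathbb U$ shows that $\Delta_M(X_{t_k},u)\ge\epsilon$ implies $(X_{t_k},u)\in V_n\cup V_n'$. Thus
$$\limsup_k\ell_{t_k}\le\epsilon+\|\Delta_M\|_\infty\big(1-\Theta_\infty(\mathbb B_n)\big).$$
Let $n\to\infty$ and then $\epsilon\to0$.

**Step 4:** [*The average cost.*] Given $M$, posterior sampling is an admissible policy. Part (i) and Assumption 2.1(b) give $\operatorname{Av}_T\ell_t\to0$. The strong law then gives $\operatorname{Av}_T\Delta_M(Z_t)\to0$. Finally,
$$c(Z_t)-j_M=\Delta_M(Z_t)+\big[h_M(X_t)-h_M(X_{t+1})\big]+\big[h_M(X_{t+1})-Mh_M(Z_t)\big].$$
The first bracket telescopes. Given $M$, the second is a bounded martingale difference. This proves (ii). ⋄

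### 3.3. Adaptive control without continuity in the state

For measurable kernels, visits near a state say nothing about the kernel at that state. Different models may also live on mutually singular sets of states. We replace the limit set by a limiting occupation measure, and use (P3) to carry approximation estimates from the true kernel to the draws.

**Theorem 3.3.** *Suppose Assumptions 1.2 and 1.3 hold and $\alpha=1$. For every prior, posterior sampling satisfies $\operatorname{Av}_Tc(Z_t)\to j_M$ almost surely.*

**Proof.** **Step 1:** [*Two frequency bounds.*] Let $v_m(x)\in[0,1]$ be jointly Borel. By (2.5),
$$E[v_M(X_t)\,|\,\mathcal F_{t-n},M]\le G_M^nv_M(X_{t-n})\le\kappa_M(v_M)+\beta_M^n.$$
Apply the strong law on each residue class modulo $n+1$, and let $n\to\infty$. We obtain
$$\limsup_T\operatorname{Av}_Tv_m(X_t)\le\kappa_m(v_m)\tag{3.3}$$
almost surely given $M=m$. By (P2), (3.3) also holds almost surely for $\Theta_\infty$-a.e. $m$.

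Suppose in addition that $\kappa_m(v_m)\le\epsilon$ for all $m$. By (P3),
$$E[v_{M_t}(X_t)|\mathcal F_{t-n}]=E[v_M(X_t)|\mathcal F_{t-n}]\le\epsilon+E[\beta_M^n|\mathcal F_{t-n}].$$
As $t\to\infty$, the last term converges to $\int\beta_m^n\,\Theta_\infty(dm)$, which tends to zero as $n\to\infty$. The same use of the strong law gives
$$\limsup_T\operatorname{Av}_Tv_{M_t}(X_t)\le\epsilon\quad\text{a.s.}\tag{3.4}$$

**Step 2:** [*Limiting occupation measures.*] Each $\nu_m$ is tight, so Lemma 2.4(i) provides compact sets $K$ with $\kappa_m(1_{K^c})$ arbitrarily small. Applying (3.3) given $M=m$, we see that the empirical measures of $(Z_t)$ are almost surely tight.

Let $\mu$ be their weak limit along any subsequence. For $\Theta_\infty$-a.e. $m$, we claim that
$$\mu_{\mathbb X}(v)\le\kappa_m(v)\quad\text{for all Borel }v:\mathbb X\to[0,1].\tag{3.5}$$
For $v\in\mathbf G_0$ this follows from (3.3). For general $v$, take $g_k\in\mathbf G_0$ converging to $v$ almost everywhere for $\mu_{\mathbb X}+\nu_m$. Then $\mu_{\mathbb X}(g_k)\to\mu_{\mathbb X}(v)$, while $|\kappa_m(g_k)-\kappa_m(v)|\le\kappa_m(|g_k-v|)\to0$.

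**Step 3:** [*Limits of discontinuous functions.*] Let $f_m$ be as in Lemma 2.4(ii). Almost surely, along every subsequence as in Step 2,
$$\operatorname{Av}_Tf_m(Z_t)\to\mu(f_m)\quad\text{for }\Theta_\infty\text{-a.e. }m.\tag{3.6}$$
Indeed, this holds for the continuous approximant $g_m$. By (3.3) and (3.5), applied to $e_m$, replacing $f_m$ by $g_m$ changes each side by at most $\epsilon$ in the limit. Let $\epsilon\to0$ through the rationals.

If $f_m$ depends only on $x$, we also have
$$\operatorname{Av}_Tf_{M_t}(X_t)\to\int\mu_{\mathbb X}(f_m)\,\Theta_\infty(dm).\tag{3.7}$$
By (3.4) and (3.5), it is enough to prove this for $g_m(\cdot,u_0)$. For $g\in\mathbf G$, put $\mathbb B_g=\{m:g_m=g\}$. The strong law and (P1) give
$$\operatorname{Av}_T\big[g(X_t,u_0)1_{\mathbb B_g}(M_t)\big]\to\mu_{\mathbb X}(g(\cdot,u_0))\,\Theta_\infty(\mathbb B_g).$$
We may sum over $g$ because, by (P1), finitely many of the sets $\mathbb B_g$ contain all but an arbitrarily small fraction of the draws. This proves (3.7).

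**Step 4:** [*The structure of the limit.*] We use Step 3 for only countably many families $f_m$. Fix a history outside the exceptional sets, and fix a limit $\mu$. Let $\gamma_\infty(\cdot|x)$ be the law of $\gamma_m(x)$ under $m\sim\Theta_\infty$. Applying (3.7) to $f_m(x)=g(x,\gamma_m(x))$, for $g\in\mathbf G$, gives
$$\mu(dx,du)=\mu_{\mathbb X}(dx)\,\gamma_\infty(du|x).\tag{3.8}$$

For $g\in\mathbf G$ and $v\in\mathbf G_0$, the strong law and (P2) give
$$\operatorname{Av}_T\big[g(Z_t)(v(X_{t+1})-mv(Z_t))\big]\to0\quad\text{for }\Theta_\infty\text{-a.e. }m.$$
Combining this with (3.6), we get $\mu(g\cdot mv)=\lim\operatorname{Av}_T[g(Z_t)v(X_{t+1})]$ along the subsequence. The right side does not involve $m$. Hence there is a set $\mathbb M_0$ of full $\Theta_\infty$-measure, any two members of which agree $\mu$-a.e. Taking $g=1$ shows that $\mu$ is invariant for each of them.

Let $S_x$ be the support of $\gamma_\infty(\cdot|x)$. The set $\{(m,x):\gamma_m(x)\notin S_x\}$ is the union, over basic $W$, of the Borel sets $\{\gamma_m(x)\in W,\ \gamma_\infty(W|x)=0\}$. For each $x$ its section is $\Theta_\infty$-null. By Fubini's theorem, we may shrink $\mathbb M_0$ so that each $m\in\mathbb M_0$ satisfies $\gamma_m(x)\in S_x$ for $\mu_{\mathbb X}$-a.e. $x$.

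**Step 5:** [*Optimality.*] Fix $m,m'\in\mathbb M_0$, and put $D=h_m-h_{m'}$ and $\delta=j_m-j_{m'}$. Let $a$ and $b$ be the essential infimum and supremum of $D$ under $\mu_{\mathbb X}$.

The functions $m(\{D\notin[a,b]\}|\cdot)$ and $mh_{m'}-m'h_{m'}$ vanish $\mu$-a.e. and are continuous in $u$. By (3.8), they vanish on $\{x\}\times S_x$ for $\mu_{\mathbb X}$-a.e. $x$. Identity (2.2) therefore holds there, and for almost every $x$,
$$mD(x,\gamma_m(x))\le D(x)+\delta\le mD(x,\gamma_{m'}(x)).$$
The transition laws in this display are carried by $\{a\le D\le b\}$. Comparing two such states and using Assumption 1.3 gives $b-a\le\beta_m(b-a)$. So $a=b$ and $\delta=0$.

By (2.2), $\Delta_m(x,\gamma_{m'}(x))=0$ for $\mu_{\mathbb X}$-a.e. $x$. Integrating over $m'$ gives $\mu(\Delta_m)=0$, and (2.1) gives $\mu(c)=j_m$.

Thus $j_m$ is $\Theta_\infty$-a.e. constant, and this constant equals $\mu(c)$ for every limit $\mu$. By tightness and (3.6) with $f_m=c$, the whole sequence $\operatorname{Av}_Tc(Z_t)$ converges to $j_m$ for $\Theta_\infty$-a.e. $m$. Property (P2) completes the proof. ⋄

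### 3.4. The role of the hypotheses

**Example 3.4** (*Membership in the support of the prior is not enough*). Posterior consistency is known to have a similar limitation [8]. Let $\mathbb X=\mathbb U=\{0,1\}$ and $c(x,u)=x$. In the model $(p,q)$, the next state is Bernoulli$(p)$ under action $0$ and Bernoulli$(q)$ under action $1$.

For $n\ge1$ and a small $\eta>0$, put $d_n=2^{-n-1}$ and $w_n=\eta^2d_n^6$. Give mass $w_n$ to $(\frac12+d_n,\frac14)$ and the remaining mass to $(\frac12,\frac34)$. Let the true model be $(\frac12,\frac14)$, which lies in the support.

Until action $1$ is first used, its probability at time $t$ is at most
$$\min\Big\{1,\sum_n2w_nL_{n,t}\Big\}\le\sum_n\sqrt{2w_nL_{n,t}}.$$
Here $L_{n,t}$ is the likelihood ratio of Bernoulli$(\frac12+d_n)$ to a fair coin on $t$ fair tosses, so $E\sqrt{L_{n,t}}\le(1-d_n^2/2)^t$. Summing over $t$ and $n$ shows that action $1$ is never used with probability at least $1-2\eta$. The average cost is then $\frac12$, whereas the optimum is $\frac14$.

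**Example 3.5** (*Assumption 2.1(c) cannot be dropped*). Let $\mathbb X=\{0,1\}$. Staying costs $0$ and switching costs $\frac14$. A third action costs $1$ and leads to state $i$ in the model $m_i$, $i=0,1$. Then $j_{m_i}=0$ and $h_{m_i}(x)=\frac14\,1\{x\ne i\}$ solve (1.1), and "switch to $i$, then stay" is a minimizer. Under the uniform prior nothing is learned, and the average cost is $\frac18$.

**Example 3.6** (*Neither stability nor continuity in the action can be dropped*). In the following two models no adaptive policy is optimal.

First, let action $u\in\{0,1\}$ move the state $(n,y)$ to $(n+1,|u-\theta_n|)$, where the $\theta_n$ are unknown independent fair bits. Let the cost be $y$. Among Assumptions 1.1 and 2.1, only 2.1(b) fails. Every policy pays $\frac12$, whereas $j_M=0$.

Second, let $\mathbb X=\{0,1\}$, $\mathbb U=[0,1]$ and $c(x,u)=x$, and let $\theta$ be uniform on $[0,1]$. The next state is Bernoulli$(\frac14)$ if $u=\theta$ and Bernoulli$(\frac12)$ otherwise. Assumption 1.3 holds, but every policy misses $\theta$ almost surely.

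## 4. Rates of Convergence on Compact Classes

Throughout this section $\alpha=1$, one of Assumptions 1.1 and 1.2 holds, and Assumption 1.3 holds with a common constant $\beta$. Put $B=1/(1-\beta)$. Equation (1.1) gives $\operatorname{osc}h_m\le B$ and $\Delta_m\le B$. Define the Bayesian regret by
$$R_T=E\sum_{t<T}\Delta_M(Z_t).$$
It differs from $E\big[\sum_{t<T}c(Z_t)-Tj_M\big]$ by at most $B$.

### 4.1. An upper bound for all priors

Consider finite Borel partitions of $\mathbb X$ and $\mathbb U$ such that every $h_m$ oscillates by at most $\epsilon$ on each state cell, and every $Q_m$ oscillates by at most $\epsilon$ on each product cell. Let $N(\epsilon)$ be the least possible number of product cells. These partitions enter only the analysis.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$, let $N=N(\epsilon)$ be finite, and let $n\ge1$ be an integer with $\beta^n\le\epsilon$. If*
$$T\ge\Big(\frac{4BN\log(eT)}{\epsilon}\Big)^{3n+5},\tag{4.1}$$
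*then $R_T\le29B\epsilon T$ for every prior.*

**Proof.** Denote state cells by $\xi$, product cells by $\zeta$, and the product cell containing $z$ by $[z]$. Let $N_t(\cdot)$ count the visits to a cell before time $t$. Put
$$N_t^m(\zeta)=\#\{s<t:(X_s,\gamma_m(X_s))\in\zeta\}.$$
Over the visits to $\zeta$ before time $t$, let $\hat P_\zeta$ be the empirical law of the next state cell. Let $P^m_\zeta$ be the average of $m(\cdot|Z_s)$ over the same visits, viewed as a law on state cells. Set
$$n_0=\frac{2N^2B^2\log(eT)}{\epsilon^2},\qquad\Lambda=\frac{N\log(eT)}\epsilon,\qquad r=\frac{3N^2\Lambda B}\epsilon,\qquad H=2N\Lambda r^nn_0.$$

**Step 1:** [*Good models.*] Call $m$ *good at time $t$* if

(a) $\|\hat P_\zeta-P_\zeta^m\|_{TV}\le\epsilon/B$ whenever $N_t(\zeta)\ge n_0$;

(b) $N_t^m(\zeta)\le\Lambda(1+N_t(\zeta))$ for every $\zeta$.

Apply the Azuma–Hoeffding inequality at successive visits to $\zeta$. After $k$ visits, a given coordinate of $\hat P_\zeta-P^M_\zeta$ exceeds $\sqrt{2\log(eT)/k}$ in absolute value with probability at most $2(eT)^{-4}$. Since $N^2\le T$, a union bound shows that $M$ violates (a) with probability at most $1/T\le\epsilon$.

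For (b), property (P3) gives
$$E\sum_\zeta\frac{N_t^M(\zeta)}{1+N_t(\zeta)}\le E\sum_{s<t}\frac1{1+N_s([X_s,\gamma_M(X_s)])}=E\sum_{s<t}\frac1{1+N_s([Z_s])}\le N\log(eT).$$
So $M$ violates (b) with probability at most $\epsilon$. By (P3) again, both $M$ and $M_t$ are good with probability at least $1-4\epsilon$.

In Steps 2 and 3 we suppose that $M$ and $m=M_t$ are good and that $N_t([Z_t])\ge H$.

**Step 2:** [*An approximate form of (2.3).*] Call $\zeta$ *$i$-heavy* if $N_t(\zeta)\ge r^in_0$. For $0\le i\le n$, let $\mathcal L_i$ be the set of state cells with $N_t(\xi)\ge2N\Lambda r^in_0$. Each $\mathcal L_i$ contains the cell of $X_t$.

Let $\bar D(\xi)$ be the value of $h_M-h_m$ at a fixed point of $\xi$. Put $\delta=j_M-j_m$ and $P_\zeta=P^M_\zeta$. If $\zeta$ is $0$-heavy and lies over $\xi$, then for every $z\in\zeta$,
$$\big|\Delta_M(z)-\Delta_m(z)-\big(P_\zeta\bar D-\bar D(\xi)-\delta\big)\big|\le7\epsilon.\tag{4.2}$$
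Indeed, replacing $Q_M(z)-Q_m(z)$ by its average over the visits to $\zeta$ costs $2\epsilon$. Quantizing $h_M$ and $h_m$ costs $2\epsilon$ at the next state and $2\epsilon$ at the current state. By (a), replacing $P^m_\zeta$ by $P_\zeta$ costs $\epsilon$.

Let $\xi\in\mathcal L_i$. Some cell $\zeta_m$ over $\xi$ has $N_t^m(\zeta_m)\ge N_t(\xi)/N$. It contains a zero of $\Delta_m$, and it is $i$-heavy by (b). There is a corresponding cell $\zeta_M$ for $M$. From (4.2),
$$P_{\zeta_M}\bar D-7\epsilon\le\bar D(\xi)+\delta\le P_{\zeta_m}\bar D+7\epsilon.\tag{4.3}$$

**Step 3:** [*Contraction across the sets $\mathcal L_i$.*] Let $i\ge1$ and let $\zeta$ be $i$-heavy. At most $N_t(\xi)+1$ observed transitions end in a given cell $\xi$. Hence
$$\hat P_\zeta(\mathcal L_{i-1}^c)\le\frac{N(2N\Lambda r^{i-1}n_0+1)}{r^in_0}\le\frac\epsilon B,\qquad P_\zeta(\mathcal L_{i-1}^c)\le\frac{2\epsilon}B.$$
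Let $o_i$ be the oscillation of $\bar D$ on $\mathcal L_i$. Since $\operatorname{osc}\bar D\le2B$, clipping $\bar D$ to its range on $\mathcal L_{i-1}$ changes $P_\zeta\bar D$ by at most $4\epsilon$. For two $i$-heavy cells, Assumption 1.3 therefore gives
$$P_\zeta\bar D-P_{\zeta'}\bar D\le\beta o_{i-1}+8\epsilon.\tag{4.4}$$
Together with (4.3), this yields $o_i\le\beta o_{i-1}+22\epsilon$. Thus $o_{n-1}\le2B\beta^{n-1}+22B\epsilon$.

The cell $[Z_t]$ is $n$-heavy, and $\Delta_m(Z_t)=0$. Using (4.2), the left side of (4.3), and (4.4), we obtain
$$\Delta_M(Z_t)\le\beta o_{n-1}+22\epsilon\le2B\beta^n+22B\epsilon\le24B\epsilon.$$

**Step 4:** [*Summation.*] There are at most $N(H+1)$ times with $N_t([Z_t])<H$. Let $Y$ be the base of the power in (4.1). Then $r\le Y^3$, and
$$N(H+1)\le8N^5B^2\log^2(eT)\,\epsilon^{-3}r^n\le\epsilon Y^{3n+5}\le\epsilon T.$$
Hence $R_T\le(24+4+1)B\epsilon T$. ⋄

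Part (i) below covers the classes produced by the Arzelà–Ascoli criterion of [16, Section 2.2].

**Corollary 4.2.** *Let $\mathbb X$ be compact and $c$ continuous.*

*(i) If the maps $z\mapsto m(\cdot|z)$, $m\in\mathbb M$, are equicontinuous for $\rho$, then $\sup_\Theta R_T/T\to0$.*

*(ii) Suppose $\mathbb X$ and $\mathbb U$ are subsets of Euclidean spaces, and $c$ and these maps are $L$-Lipschitz. There are $a,T_0>0$, depending only on $\mathbb X,\mathbb U,L,\beta$, such that*
$$\sup_\Theta R_T\le T\exp(-a\sqrt{\log T})\qquad(T\ge T_0).$$

**Proof.** Let $v_{m,k}$ be the $k$th value iterate started from zero. We have $\operatorname{osc}v_{m,k}\le B$ and $\operatorname{osc}(h_m-v_{m,k})\le B\beta^k$. Choose $k=O(\log(1/\epsilon))$ with $B\beta^k\le\epsilon/2$. To bound $N(\epsilon)$, it suffices to find cells on which all $v_{m,k}$ and $c+mv_{m,k}$ oscillate by at most $\epsilon/2$.

In case (i), these functions are equicontinuous by induction on $k$. The induction uses the fact that a bounded equicontinuous family on $\mathbb X$ can be uniformly approximated by functions with a common Lipschitz bound. So $N(\epsilon)$ is finite, and Theorem 4.1 applies.

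In case (ii), one iteration takes a Lipschitz constant $l$ to at most $L(1+l+B)$. Hence $N(\epsilon)\le\epsilon^{-C}$ for small $\epsilon$. With $n=O(\log(1/\epsilon))$, the logarithm of the right side of (4.1) is at most
$$C'\log(1/\epsilon)\big(\log(1/\epsilon)+\log\log(eT)\big).$$
Take $\epsilon=\exp(-2a\sqrt{\log T})$ with $a$ small. ⋄

### 4.2. A matching lower bound

Drawing anew at every stage is known to explore long chains slowly [20, Section 7.5]. We place chains of all lengths inside one Lipschitz model.

**Theorem 4.3.** *Let $\beta\in(0,1)$, $L>0$, $\mathbb X=[0,1]$ and $\mathbb U=\{0,1\}$. There are a cost, an initial state and a countably supported prior that satisfy the hypotheses of Corollary 4.2(ii), and a constant $C$, such that*
$$R_T\ge T\exp(-C\sqrt{\log T})$$
*for all large $T$ and every choice of minimizers $\gamma_m$.*

**Proof.** **Step 1:** [*Construction.*] For $n\ge2$ and $1\le i\le n$, put $d_n=2^{-n}/(4n)$ and $s_{n,i}=2^{-n}+id_n$. Define
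$$C_n=\{s_{n,1},\dots,s_{n,n}\},\qquad \mathbb X_0=\{0,1\}\cup\bigcup_nC_n,\qquad\nu=\sum_{n\ge2}2^{1-n}\delta_{s_{n,1}}.$$
Let $F$ fix $0$ and $1$, send $s_{n,i}$ to $s_{n,i+1}$ for $i<n$, and send $s_{n,n}$ to $s_{n,n-1}$. With $b=\min\{\beta,L/4\}$, put
$$m_0(\cdot|x,u)=(1-bu)\nu+bu\,\delta_{F(x)},\qquad x\in \mathbb X_0.$$
The kernel $m_n$ is the same, except that its map fixes $s_{n,n}$.

All these maps are $1$-Lipschitz on each chain and $4$-Lipschitz on $\mathbb X_0$. So the kernels are $L$-Lipschitz. They satisfy Assumption 1.3 because they dominate $(1-b)\nu$. Take $\Theta(m_0)=\frac12$, $\Theta(m_n)=2^{-n}$ and $x_0=0$.

For a small $a>0$, let $\varphi(s_{n,n})=-ad_n$, and let $\varphi=0$ elsewhere on $\mathbb X_0$. Let $p(x)=p_n:=(1-b)b^n2^{-n}ad_n$ on $C_n$, and let $p(0)=p(1)=0$. Define
$$c(x,u)=\tfrac12+\varphi(x)-m_0\varphi(x,u)+p(x)u.$$
The functions $\varphi$ and $p$ are $a$-Lipschitz. For small $a$, the cost is therefore $L$-Lipschitz with values in $[0,1]$. Extend the cost and the kernels affinely across the gaps of $\mathbb X_0$. This preserves all the bounds, and the added states are never visited. Note that
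$$(m_n-m_0)\varphi(z)=-abd_n\,1\{z=(s_{n,n},1)\}.\tag{4.5}$$

**Step 2:** [*Only $m_n$ advances along $C_n$.*] Let $m\ne m_n$. Put $\tilde h=h_m-\varphi$, normalized so that $\nu(\tilde h)=0$, and put $\tilde j=j_m-\frac12$. Using $u=0$ in (1.1) and integrating against $\nu$ gives $\tilde j\le0$. On $C_n$, equation (1.1) reads
$$\tilde h(x)=-\tilde j+\min\{0,\ p_n+b\,\tilde h(F(x))\}.$$
The right side is a contraction in $\tilde h$, and the constant $-\tilde j\ge0$ is its fixed point. So $u=0$ is the unique minimizer on $C_n$.

**Step 3:** [*Advancing is profitable under $m_n$.*] Under $m_n$ and the policy $u=1_{C_n}(x)$, the stationary probability of $s_{n,n}$ is at least $(1-b)2^{1-n}b^{n-1}$. By (4.5), this policy has average cost at most $\frac12+p_n-2p_n$. Thus $j_{m_n}\le\frac12-p_n$.

**Step 4:** [*Learning is slow.*] Let $\sigma$ be the first time at which $Z_t=(s_{n,n},1)$. For $t\le\sigma$, the models $m_n$ and $m_0$ have equal likelihoods, so $\Theta_t(m_n)\le2^{1-n}$.

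The event $\sigma=t$ requires action $1$ at $s_{n,1},\dots,s_{n,n}$ at the $n$ consecutive times ending at $t$. By Step 2, all $n$ draws must equal $m_n$. Hence
$$P(\sigma<T\,|\,M=m_n)\le T\,2^{-n(n-1)}.$$
Sum the cost and telescope $\varphi$, using (4.5), $\varphi(x_0)=0$ and $\varphi\le0$. This gives
$$E\Big[\sum_{t<T}c(Z_t)\,\Big|\,M=m_n\Big]\ge\frac T2-T^2\,2^{-n(n-1)}.$$
Take $n=\lceil\sqrt{2\log_2T}\rceil+1$, so that the last term is at most $1$. Losses are nonnegative under every other kernel, so
$$R_T\ge2^{-n}(p_nT-1-B).$$
Since $2^{-n}p_n\ge e^{-O(n)}$, the theorem follows. ⋄

## 5. Concluding Remarks

For mixing Borel MDPs, under either standard selection condition, plain posterior sampling is exactly optimal for almost every kernel under every prior. Identifiability, densities and forced exploration are not needed for this conclusion. Compactness of the model class gives a rate that is uniform over priors. Theorem 4.3 shows that the fast rates proved under identifiability in [1, 3, 13] do not extend to this generality.

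We have not determined the constant in the exponent for Lipschitz classes, and we have not addressed the computation of the posterior. It also remains open whether Theorem 3.3 holds under a Lyapunov condition in place of Assumption 1.3.
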